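# An exchange law between neurons and recording time for local Markov dynamics seen through Poisson spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

Trial averaging lets a small sample of neurons reveal the dynamics of a large circuit, but it requires the experimenter to know which state the circuit is in. How many neurons are needed when the states are hidden and the data are one noisy recording? We answer this question for an unknown Markov dynamics on $n$ states that is local and has nearly uniform occupancy. The states are seen through $M\le\log n$ conditionally independent Poisson neurons, whose bounded tuning curves have a random component of fixed size. Given $n$ to within a factor of two, a polynomial time algorithm recovers the states, the transition graph, the transition probabilities and the tuning curves. At fixed accuracy it needs $H\,n^{C/M}(\log n)^C$ time bins, where $H$ is the largest expected time to reach a state. Thus one neuron suffices with a polynomially long recording, and a fixed number of neurons brings the cost within any prescribed power of $n$ of the time needed to visit the states. Conversely, some models in this class with $H=O(n)$ require order $n^{1+2/M}$ bins. If temporal order is discarded, resolving uniformly random firing patterns takes a time exponential in $n^{1/(M+1)}$.

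## 1 Introduction

When does a recording from a few neurons determine the dynamics of the circuit around them? [Gao et al., 2017] gave an influential answer for trial averaged data. They defined the neural task complexity (NTC) as the volume of the task manifold in units of neural correlation lengths. They then used random projection theory to argue that order $\log\mathrm{NTC}$ neurons preserve the geometry of a randomly oriented neural manifold (see also [Lahiri et al., 2016]).

Trial averaging supplies two things at once. It removes spiking noise, and it labels every activity pattern with a point of the task manifold. Neither is available for spontaneous activity, or for internal variables that the task does not control. Gao et al. close their paper with this problem. They report preliminary conditions for recovery in which the number of neurons exceeds the linear dimensionality of the latent manifold, a quantity that can be as large as the NTC [Gao and Ganguli, 2015]. Does losing the labels then cost exponentially many neurons? Or can a longer recording replace the missing neurons, and at what rate?

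For deterministic, noiseless dynamics, delay coordinates can replace sensors [Takens, 1981]. With stochastic dynamics and noisy spikes, the task is to learn a hidden Markov model that has far more states than observed coordinates. Generic models of this kind are identified by exact statistics of logarithmically long windows [Huang et al., 2016], but guarantees for finite recordings have needed much more. [Sharan et al., 2017] assume a sparse, well conditioned transition matrix with almost no short cycles, together with random outputs concentrated on a small part of the alphabet. Diffusion on a grid violates their assumptions. [Bhaskara et al., 2019] allow short cycles, but need a nonsingular transition matrix and a number of coordinates that grows as a power of the number of states. Both bound the amount of data by a polynomial. Neither gives a rate of exchange.

Here we determine that rate, up to a constant in the exponent and logarithmic factors. Our setting is local Markov dynamics on $n$ nearly equally occupied states, observed through Poisson neurons with partly random tuning. Let $R$ be the length of the recording in units of the time needed to reach a state. In the worst case over such dynamics, and for $M$ up to $\log n/\log\log n$, the boundary of complete recovery lies at

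$$M\log R\asymp\log n. \tag{1}$$

On a discretized task manifold, $n$ is proportional to the NTC. The logarithm of the NTC therefore survives the loss of labels, as a budget that can be paid in neurons or in time.

Two ideas drive the upper bound. The first is a polynomial in the firing rates that cancels exactly every trajectory merging into a chosen one. This removes the need for assumptions on short cycles or on the rank of the transition matrix. The second is a dictionary of short templates, cut from the recording itself, which makes the estimation problem local. This brings the cost from a large power of $n$ down to nearly one pass through the states.

Below we define the model, state the exchange law, show that it depends on temporal order, and apply it to smooth neural manifolds. Complete proofs are in the Supplementary Materials.

## 2 Latent dynamics seen through a few spiking neurons

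The state of the circuit in time bin $t$ is $X_t\in\{1,\dots,n\}$. It follows an irreducible Markov chain with unknown transition matrix $A$ and stationary law $\pi$. The time reversed chain has matrix $A^*(y,x)=\pi(x)A(x,y)/\pi(y)$.

For an integer $\Delta\ge2$, we call the dynamics **$\Delta$-local** if every nonzero entry of $A$ and of $A^*$ is at least $1/\Delta$, and $\max\pi\le\Delta\min\pi$. Each state then has at most $\Delta$ successors and $\Delta$ predecessors. The graph is otherwise arbitrary. It may be a ring, a torus, a tree or a network of branching sequences, and $A$ may be singular, periodic or irreversible.

The natural unit of recording time is the hitting time

$$H=\max_{x,y}\ \mathbb E\big[\min\{t\ge1:X_t=y\}\ \big|\ X_0=x\big].$$

It satisfies $n\le H\le\Delta^2n^2$ (Sec. III).

Neuron $i$ has a tuning curve $f_i(x)\in[0,1]$. Given the tuning and the trajectory, the spike counts are independent, and the count of neuron $i$ in bin $t$ is Poisson with mean $f_i(X_t)$. We observe the counts of $M$ neurons in $T$ consecutive bins.

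Some variability of tuning is needed, since constant tuning curves reveal nothing. We take the tuning to be random and independent of the trajectory. For $B\ge1$, we call it **$B$-spread** if any $q$ of the numbers $f_i(x)$ have a joint density bounded by $B^q$. Examples include arbitrary fixed curves in $[0,1-1/B]$ plus independent uniform perturbations of width $1/B$, and the smooth random curves of Section 5. Rates and modulation depths may be arbitrarily small constants.

An algorithm **recovers the model to accuracy $\epsilon$** if it returns $n$ exactly, along with estimates that satisfy, after one relabelling of the states,

$$\max_{x,y}|\hat A(x,y)-A(x,y)|\le\epsilon,\qquad \max_{i,x}|\hat f_i(x)-f_i(x)|\le\epsilon .$$

For $\epsilon<1/(2\Delta)$ this gives the transition graph exactly.

## 3 An exchange law between neurons and time

**Theorem 1.** *For every $\Delta$ and $B$ there are a constant $C$ and an algorithm, running in time polynomial in $n$ and $T$, with the following property. Let the dynamics be $\Delta$-local and the tuning $B$-spread, and let $1\le M\le\log n$ and $n^{-4}\le\epsilon\le1$. The algorithm is given the spike counts and a number $N\in[n,2n]$. If*

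$$T\ \ge\ H\,n^{C/M}\,\frac{(\log n)^C}{\epsilon^2}, \tag{2}$$

*then, from any initial state, it recovers the model to accuracy $\epsilon$ with probability at least $1-C/n$.*

At fixed accuracy, three cases show the range of (2).

- One neuron recovers the whole dynamics from a recording of polynomial length.
- For any $\alpha>0$, order $1/\alpha$ neurons recover it from $Hn^{\alpha}$ bins, for all large $n$.
- With $\log n$ neurons, $H(\log n)^{O(1)}$ bins suffice.

The factor $n^{C/M}$ has the right form. To see this, take any dynamics and add a binary internal variable that is redrawn in every bin. Each state splits into two copies, and a complete reconstruction must tell every such pair apart.

**Theorem 2.** *Take any $\Delta$-local dynamics with $n_0$ states and hitting time $H_0$. By splitting its states, one obtains a family of $2\Delta$-local models with $4$-spread tuning, hitting time at most $2H_0$, and either $2n_0$ or $2n_0-1$ states, for which the following holds. Any procedure that returns the number of states with probability at least $3/4$ in every model of the family needs*

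$$T\ \ge\ n_0^{\,1+2/M}/4000 . \tag{3}$$

To combine the theorems, fix $\Delta,B\ge4$ and $\epsilon=1/(4\Delta)$. Consider all $\Delta$-local, $B$-spread models with between $n/2$ and $n$ states. Let $R^*$ be the least $R$ for which one procedure recovers each of them with probability $3/4$ whenever $T\ge RH$. Applying Theorem 2 to a directed ring, for which $H_0=n_0$, we obtain for large $n$ and all $M\le\log n$

$$c\,n^{2/M}\ \le\ R^*\ \le\ n^{C/M}(\log n)^C. \tag{4}$$

This is the precise form of (1).

## 4 The gain comes from temporal order

Principal components analysis, and many nonlinear alternatives to it, see only the unordered cloud of population vectors. Every such method faces a much worse rate of exchange.

**Theorem 3.** *Let the $f_i(x)$ be independent and uniform on $[0,1]$, with $n\ge3$. Suppose a procedure sees only the unordered collection of the $T$ count vectors. If, with probability at least $1/2$, it recovers the tuning up to relabelling to accuracy $n^{-1/M}/4$, then*

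$$\log_2(16MT)\ \ge\ (n-2)^{1/(M+1)}. \tag{5}$$

*The same bound holds for ordered data from the stationary, nonlocal dynamics $A(x,y)=1/n$.*

The accuracy here is the natural spacing of $n$ points in $[0,1]^M$. Theorem 1 reaches it with $Hn^{O(1/M)}(\log n)^{O(1)}$ bins. For a fixed number of neurons, shuffling the time bins therefore turns a polynomial requirement into a stretched exponential one. The last sentence of Theorem 3 shows that locality cannot simply be dropped from Theorem 1.

## 5 Consequences for smooth neural manifolds

We now consider a spiking, discretized version of the random smooth manifolds of [Gao et al., 2017]. The states form the grid $(\mathbb Z/\ell\mathbb Z)^K$, with $K\ge2$ and a fixed number $\lambda$ of grid steps per correlation length. The rates are $f_i=1/(1+e^{-h_i})$, where the $h_i$ are independent centered Gaussian fields with covariance

$$\sum_{j\in\mathbb Z^K}\exp\big(-\|x-y+\ell j\|^2/\lambda^2\big).$$

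The NTC is $(2/\pi)^{K/2}(\ell/\lambda)^K$, a constant multiple of $n$.

**Corollary 4.** *Let the state perform a nearest neighbor walk on this grid, with unknown symmetric edge weights in $[1,\kappa]$. Fix $K,\lambda,\kappa$ and $\epsilon$, and let $n$ be known to within a factor of two. With probability tending to one as $\ell\to\infty$, any $1\le M\le\log n$ neurons recover the model to accuracy $\epsilon$ from $\mathrm{NTC}^{\,1+C/M}(\log\mathrm{NTC})^C$ bins.*

The algorithm is not told that the graph is a grid.

Theorem 1 recovers the intrinsic geometry of the state space. To describe Euclidean distances between population patterns, one also needs the tuning of a larger sample of neurons. In trial averaged experiments these can be recorded in separate sessions, because the task aligns the sessions. Without a task, one shared neuron can do the same job.

**Corollary 5.** *Let $M'$ neurons have jointly $B$-spread tuning to a $\Delta$-local dynamics, with both unchanged across sessions, and let $n$ be known to within a factor of two. Record neuron $1$ together with one other neuron in each of $M'-1$ sessions of length $n^C$. With probability at least $1-CM'/n$, all $M'$ tuning curves are recovered to accuracy $n^{-4}$ under a common labelling of the states.*

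## 6 Discussion

### 6.1 Why the law takes this form

Naming one of $n$ states takes $\log n$ bits, and $M$ noisy neurons supply order $M$ bits per bin. A run through $L\approx(\log n)/M$ distinct states can therefore serve as an address. Local dynamics follows any prescribed run of this length with probability at least $\Delta^{-L}=n^{-O(1/M)}$, so this is the price of waiting for the address to be read out.

The difficulty is that an address does not identify its starting state. A trajectory that begins nearby and merges into the run produces almost the same spikes. We cancel these trajectories with signed weights, and show that the total cost of the cancellation is again exponential in $L$.

### 6.2 Ideas taken from earlier work

Using rare runs as landmarks is a central idea of scenery reconstruction [Löwe and Matzinger, 2002, Matzinger and Rolles, 2003, den Hollander and Steif, 2006], where the lattice is known and its coloring is sought. Reconstruction of the graph itself from observed colors is the subject of [arXiv:2612.09407]. The observation that paths which never meet have distinguishable random outputs appears in [Sharan et al., 2017]. Recovering a hidden Markov model from past, present and future views is standard [Chang, 1996, Allman et al., 2009, Anandkumar et al., 2012], as is splitting a Poisson count into independent counts. Our additions are the cancellation of merging paths, the localization by templates, and a recovery step that loses only a factor $n^{O(1/M)}$ and logarithms.

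### 6.3 Limits of the theory

The state space is finite, and the constants in Corollary 4 deteriorate as the grid is refined. We recover the law of the dynamics, and make no claim about decoding the state in every bin. The lower bound concerns complete recovery in the worst case, so particular dynamics, or recovery of most states, may be cheaper. The constants $2$ and $C$ in (4) do not match, and our $C$ is too large to serve as a numerical guide for experiments.

## 7 Methods

Probabilities are taken over the tuning, the trajectory, the spikes and the random choices of the algorithm. Besides Chernoff bounds, we use the following standard results.

**Bounded differences** [Boucheron et al., 2013]. If changing the $j$th of several independent variables changes $F$ by at most $c_j$, then $\Pr(|F-\mathbb EF|>a)\le2\exp(-2a^2/\sum c_j^2)$.

**Bernstein's inequality** [Boucheron et al., 2013]. Let independent variables satisfy $\sum_j\mathbb E|Y_j|^q\le q!\,vc^{q-2}/2$ for all integers $q\ge2$. Then $|\sum(Y_j-\mathbb EY_j)|\le\sqrt{2va}+ca$ with probability at least $1-2e^{-a}$.

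**Matrix Bernstein inequality** [Tropp, 2012]. Let independent centered symmetric $d\times d$ matrices satisfy $\|Y_j\|\le c$ and $\|\sum\mathbb EY_j^2\|\le v$. Then $\Pr(\|\sum Y_j\|\ge a)\le2d\exp(-a^2/(2v+2ca/3))$.

**Bauer–Fike theorem.** If $\Lambda$ is diagonal, every eigenvalue of $\Theta^{-1}\Lambda\Theta+E$ lies within $\|\Theta\|\|\Theta^{-1}\|\|E\|$ of a diagonal entry of $\Lambda$.

# Supplementary Materials

## I Outline and conventions

Sec. II constructs a polynomial that singles out each state. Sec. III controls how often short paths occur. Sec. IV builds well conditioned features from the first half of the recording. Sec. V recovers the model from the second half, proving Theorem 1. Sec. VI proves the lower bounds and Sec. VII the corollaries.

In Secs. II–V, constants depend only on $\Delta$ and $B$, and we may assume that $n$ exceeds any such constant. Let $C_1\ge1$ be a constant to be fixed last, and put

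$$M_0=2C_1\log\Delta,\qquad L=\Big\lceil\frac{C_1\log N}{\max(M,M_0)}\Big\rceil .$$

Then

$$\Delta^{L-1}\le\sqrt N\le n,\qquad N\le\Delta^{2ML}. \tag{6}$$

In the **few neuron regime** $M<M_0$, we also have $N\le\Delta^{2L}$. In the **many neuron regime** $M\ge M_0$, we have $ML\ge C_1\max(\log N,L)$.

The letter $W$ denotes a quantity $(2^L\log N)^C$, where the constant $C$ may increase from one occurrence to the next. Every such quantity is at most $n^{C'/M}(\log n)^{C'}$ for some constant $C'$. In the many neuron regime, the exponents in $W$ will not depend on $C_1$.

On $\mathbb R^M$ we use $\langle a,b\rangle=M^{-1}\sum_ia_ib_i$, with norm $|a|$. Elsewhere $\|\cdot\|$ is the Euclidean or operator norm.

A *path* is a sequence $\eta=(\eta_0,\dots,\eta_{L-1})$ of positive stationary probability $\pi(\eta)$. There are at most $n^2$ paths, and

$$\Delta^{-L}/n\le\pi(\eta)\le\Delta/n. \tag{7}$$

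Two paths *meet* if they are in the same state at the same time.

## II A polynomial that singles out one state

### II.I Independent views of one time bin

Give every spike an independent uniform color among $k$ colors, where $k$ is a constant chosen in Sec. II.III. Let $Z^j_{t,i}$ equal $k$ if neuron $i$ has a spike of color $j$ in bin $t$, and $0$ otherwise. Given the tuning and the trajectory, these variables are independent, and

$$\mathbb EZ^j_t=g(X_t),\qquad g_i(x)=k\big(1-e^{-f_i(x)/k}\big)\in[0,1].$$

The derivative of $f\mapsto g$ lies in $[1/3,1]$. So $g$ is $3B$-spread for every $k$, and it suffices to estimate $g$. We compare paths by the distance

$$d(\gamma,\eta)=\Big(\frac1L\sum_{u=0}^{L-1}|g(\gamma_u)-g(\eta_u)|^2\Big)^{1/2}.$$

### II.II Separation of random tuning curves

Fewer than $\Delta^{L-1}\le n$ states can be reached from $x$ in at most $L-2$ steps. By irreducibility, some path $\gamma^x$ starts at $x$ and has $L$ distinct states. Fix one for each $x$, independently of the tuning. For $0\le u\le L-2$, let

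$$S^x_u=\{z\ne\gamma^x_u:\ A(z,\gamma^x_{u+1})>0\}$$

be the other entrances to the next state on this path. Each such set has fewer than $\Delta$ elements.

**Lemma 6.** *There is a constant $\rho\in(0,1)$, independent of $k$ and $C_1$, such that with probability at least $1-2/n$ the following hold for all $x$.*

1. *Every path $\eta$ that does not meet $\gamma^x$ has $d(\gamma^x,\eta)\ge\rho$.*
2. *$\prod_u\prod_{z\in S^x_u}|g(\gamma^x_u)-g(z)|\ge\rho^{\Delta L}$.*
3. *$|g(x)-g(y)|\ge s:=N^{-3/M}/(45B^2)$ for all $y\ne x$.*

*Proof.* The ball $\{|v|\le a\}\subset\mathbb R^M$ has volume at most $(5a)^M$. Hence $\int_{|v|\le1}|v|^{-M/2}dv\le2\cdot5^M$.

Let $\mathcal F$ be any forest on the states with at most $L$ edges. The values of $g$ on its at most $2L$ vertices have joint density at most $(3B)^{2ML}$. Passing to the differences along edges and one root value per tree preserves volume, and each root value lies in $[0,1]^M$. Therefore

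$$\mathbb E\prod_{\{y,z\}\in\mathcal F}|g(y)-g(z)|^{-M/2}\le(90B^2)^{ML}.$$

By Markov's inequality, $\prod_{\mathcal F}|g(y)-g(z)|<\rho^{L/2}$ has probability at most $(90B^2\rho^{1/4})^{ML}$.

Now fix a set of times $I$ and states $z_u\ne\gamma^x_u$ for $u\in I$. Draw an arrow from $\gamma^x_u$ to $z_u$. The tails are distinct and there are no loops, so each component of the resulting multigraph has at most one cycle. Removing one edge from each cycle leaves a forest. The removed edges are vertex disjoint and form a second forest. It follows that

$$\Pr\Big(\prod_{u\in I}|g(\gamma^x_u)-g(z_u)|<\rho^L\Big)\le2(90B^2\rho^{1/4})^{ML}. \tag{8}$$

For part 1, take $z_u=\eta_u$ and use that a quadratic mean is at least the geometric mean. For part 2, apply (8) once for each $j<\Delta$, with $z_u$ the $j$th element of $S^x_u$ when there is one. This uses (8) at most $n^3+n\Delta$ times. Since $N\le\Delta^{2ML}$, a small enough $\rho$ makes the total failure probability at most $1/n$.

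For part 3, each pair fails with probability at most $(3B)^{2M}(5s)^M=N^{-3}$. ∎

From now on we fix a tuning for which Lemma 6 holds for both $A$ and $A^*$. By (6), $1/s\le W$.

### II.III Cancelling the paths that merge

Choose an integer $D$ with $e^{-D\rho^2}\le\rho^{2\Delta}/(2\Delta^3)$, and set $m=2\Delta+2D$ and $k=2m+5$. Let $D'=D$ in the few neuron regime and $D'=0$ otherwise. Write $e_{uz}$ for the unit vector along $g(\gamma^x_u)-g(z)$, and define

$$p_x(\eta)=\prod_{u=0}^{L-2}\prod_{z\in S^x_u}\big\langle g(\eta_u)-g(z),e_{uz}\big\rangle^2\ \prod_{u=0}^{L-1}\big(1-|g(\eta_u)-g(\gamma^x_u)|^2\big)^{D'}. \tag{9}$$

Then $0\le p_x\le1$, and $p_x$ has three properties.

**(P1)** If $\eta_0\ne x$ and $\eta$ meets $\gamma^x$, then $p_x(\eta)=0$. Indeed, if the first meeting is at time $u+1$, then $\eta_u\in S^x_u$, and the factor with $z=\eta_u$ vanishes.

**(P2)** If $\eta$ does not meet $\gamma^x$, then $p_x(\eta)\le e^{-D'L\rho^2}$, by part 1 of Lemma 6.

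**(P3)** The chain started at $x$ follows $\gamma^x$ with probability at least $\Delta^{-L}$, and $p_x(\gamma^x)\ge\rho^{2\Delta L}$ by part 2. We write $\sigma=(\rho^{2\Delta}/\Delta)^L\ge1/W$ for the product of these bounds.

The algorithm does not know $p_x$. However, $p_x$ is the mean of a linear function of an observable vector. Put

$$\psi_t=\bigotimes_{u=0}^{L-1}\bigotimes_{j=1}^{m}\,(1,Z^j_{t+u})\ \in\ (\mathbb R\oplus\mathbb R^M)^{\otimes mL}.$$

Then $\|\psi_t\|\le(1+k^2)^{mL/2}\le W$. If the trajectory follows $\eta$ from time $t$, the mean of $\psi_t$ is $\bigotimes_u(1,g(\eta_u))^{\otimes m}$.

Each affine factor of (9) uses one tensor slot and has coefficient norm at most $\sqrt2$. Each factor $1-|\cdot|^2$ uses two slots, has coefficient norm at most $\sqrt{M+3}$, and occurs only when $M<M_0$. In unused slots we read off the constant coordinate. This gives a vector $v_x$ with

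$$\mathbb E[v_x^{\mathsf T}\psi_t\mid\eta]=p_x(\eta),\qquad\|v_x\|\le W. \tag{10}$$

## III Frequencies of short paths

The mean return time to $x$ is $1/\pi(x)$, so $H\ge n$. The mean time between traversals of an edge $x\to y$ is $1/(\pi(x)A(x,y))\le\Delta^2n$, and this bounds the mean time to reach $y$ from $x$. Summing over at most $n$ edges gives $H\le\Delta^2n^2$.

**Lemma 7.** *Fix $l\le2L$ and an interval of $T'\ge WH$ starting times. With probability at least $1-1/n$, every possible sequence $\omega$ of $l$ states starts at a fraction $\pi(\omega)(1\pm W\sqrt{H/T'})$ of these times.*

*Proof.* Windows of $l$ consecutive states form an irreducible chain with stationary law $\pi(\omega)$. From any window, we can wait to reach $\omega_0$ and then try to follow $\omega$, repeating after each failure. So the expected time to the next occurrence of $\omega$ is at most $H'=\Delta^l(H+l)\le WH$.

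Let $\tau$ be such a waiting time. We have

$$\tau^q\le q!\,\#\{0\le t_1\le\dots\le t_q<\tau\}.$$

Applying the Markov property at $t_{q-1},\dots,t_1$ gives $\mathbb E\tau^q\le q!\,H'^{\,q-1}\mathbb E\tau$. In particular, the first occurrence comes within $CH'\log N$ steps, except with probability $N^{-10}$.

The later gaps are independent with mean $1/\pi(\omega)\le H'$. By Bernstein's inequality, except with probability $3N^{-10}$, the time of the $j$th occurrence differs from $j/\pi(\omega)$ by at most

$$C\sqrt{jH'\log N/\pi(\omega)}+CH'\log N .$$

Apply this to the integers $j$ nearest to $T'\pi(\omega)(1\pm C'\sqrt{H'\log N/T'})$, with $C'$ large. The occurrence with the smaller index falls inside the interval, and the one with the larger index falls outside. A union bound over the at most $\Delta^2N^2$ sequences finishes the proof. ∎

## IV Well conditioned features from the recording itself

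Our features have the form $\Phi_t=\chi_t\otimes\psi_t$, where $\chi_t$ is a vector of zeros and ones computed from bins $t,\dots,t+L-1$. We call the entries of $\chi_t$ *gates*. The coordinates of $\Phi_t$ that belong to one gate form a *block*.

The rule defining $\chi_t$ depends on the first half of the recording. Once it is fixed, expectations refer to a fresh stationary recording. Let $U$ be the matrix with columns $\mathbb E[\Phi_t\mid X_t=x]$, and let $\mathbf e_x$ be the coordinate vectors of $\mathbb R^n$.

Put $r=\rho/7$ and $\xi=2\exp(-r^4ML/(16k^4))$. Let $\zeta=N\xi$ in the many neuron regime, and $\zeta=0$ otherwise. In the many neuron regime,

$$\xi\le2(Ne^L)^{-cC_1}, \tag{11}$$

where $c>0$ does not depend on $C_1$. Finitely many times below, we need $\xi$ to be smaller than a fixed negative power of $Ne^L$. We choose $C_1$ large enough for all of them.

**Proposition 8.** *If $T\ge WH$, then with probability at least $1-C/n$ the first half of the recording yields features of dimension at most $N^C$ with these properties.*

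1. *$\|\Phi_t\|\le W$ always, and $N\|\mathbb E\,\Phi_t\Phi_t^{\mathsf T}\|\le W$.*
2. *All $n$ singular values of $U$ lie in $[1/W,W]$.*
3. *For each $x$, some $w$ supported on one block has $\|w\|\le W$ and $\|U^{\mathsf T}w-\mathbf e_x\|_1\le W\zeta$.*
4. *For each block there is a set of at most $W$ states such that, for every $w$ supported on the block, $U^{\mathsf T}w$ has $\ell_1$ norm at most $W\zeta\|w\|$ outside the set.*

The upper bound in property 2 follows from property 1, because $U\operatorname{diag}(\pi)U^{\mathsf T}\preceq\mathbb E\,\Phi_t\Phi_t^{\mathsf T}$. Also, $\psi_t$ has dimension $(M+1)^{mL}\le2^{mML}\le N^C$. We prove the rest separately in the two regimes.

### IV.I Few neurons

Use a single gate that is always open, so $\Phi_t=\psi_t$. Here $n\le N\le\Delta^{2L}\le W$, which gives properties 1 and 4.

Let $G_{xy}=v_x^{\mathsf T}U\mathbf e_y=\mathbb E[p_x(\eta)\mid\eta_0=y]$. By (P3), the diagonal entries are at least $\sigma$. By (P1), (P2) and the choice of $D$, the other entries lie in $[0,\sigma/(2n)]$. So the least singular value of $G$ is at least $\sigma/2$. The matrix with rows $v_x^{\mathsf T}$ has norm at most $\sqrt n\max_x\|v_x\|\le W$. This proves property 2, and the pseudoinverse of $U^{\mathsf T}$ gives property 3.

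### IV.II Many neurons

**Estimating distances.** Let $Z'$ and $Z''$ denote colors $m+1$ and $m+2$, which do not enter $\psi_t$. For windows starting at $t$ and $t'$, let $\hat d(t,t')$ be the square root of the positive part of

$$\frac1L\sum_{u=0}^{L-1}\big\langle Z'_{t+u}-Z'_{t'+u},\ Z''_{t+u}-Z''_{t'+u}\big\rangle .$$

Given the trajectory, this sum has mean $d^2$, where $d$ is the distance between the two underlying paths. This holds even if the windows overlap. The sum depends on at most $4ML$ independent variables, each of which changes it by at most $2k^2/(ML)$. Since $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, bounded differences gives

$$\Pr(|\hat d-d|>r)\le\xi^2. \tag{12}$$

We call an estimate *accurate* if $|\hat d-d|\le r$.

**Choosing templates.** Draw $J=\lceil8\Delta^LN\log N\rceil$ windows independently and uniformly from the first half of the recording, and call them *templates*. With probability at least $1-C/n$, the following hold.

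(a) Each path underlies at least one and at most $b_0=72\Delta^{L+1}\log N$ templates.

(b) All estimates between pairs of templates are accurate.

(c) Given the templates, for each template and each path $\eta$, the estimate between that template and a fresh window with path $\eta$ is accurate with probability at least $1-\xi$.

For (a), Lemma 7 and (7) show that, given the trajectory, the expected number of templates on any path lies between $4\log N$ and $b_0/2$. Chernoff bounds and a union bound then apply. By (12), (b) fails with probability at most $J^2\xi^2$. By (12) and Markov's inequality, (c) fails with probability at most $Jn^2\xi$. Both are below $1/n$ by (11).

**Discarding ambiguous templates.** Let $b=L\Delta^Lb_0\le W$. Retain a template if at most $b$ templates, including itself, lie within estimated distance $5r$ of it. Call a path and a template *close* if their true distance is at most $2r$. Three facts follow from (a) and (b).

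- Every template with path $\gamma^x$ is retained. Its estimated neighbors lie within true distance $6r<\rho$, so their paths meet $\gamma^x$. At most $L\Delta^L$ paths do so.
- A retained template is close to at most $b$ paths, because each of them underlies a template within estimated distance $3r$.
- A path is close to at most $b$ retained templates, because these lie within estimated distance $5r$ of one another.

**The gates.** There is one gate for each retained template $c$. It is open at time $t$ if $\hat d(t,c)\le r$. If more than $b$ gates would be open, we close all of them. The dimension bound holds since $J\le N^C$.

By (c), a gate that is not close to the current path opens with probability at most $\xi$. A gate whose template has the current path opens with probability at least $1-J\xi\ge1/2$. This is because at most $b$ gates would open when all estimates are accurate.

**Verifying the properties.** Clearly $\|\Phi_t\|\le\sqrt b\,\|\psi_t\|\le W$. For a unit vector $w$ with blocks $w_c$,

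$$(w^{\mathsf T}\Phi_t)^2\le b\,\|\psi_t\|^2\sum_c\chi_{t,c}\|w_c\|^2 .$$

By (7), each gate is open with probability at most $b\Delta/n+\xi$. This proves property 1.

For property 4, take the initial states of the at most $b$ paths close to the template. From any other state, the gate opens with probability at most $\xi$.

Finally, choose for each $x$ a template $c(x)$ with path $\gamma^x$, and let $w_x$ equal $v_x$ on that block and zero elsewhere. Given the path, $\chi_t$ and $\psi_t$ are independent. So by (10),

$$G_{xy}:=w_x^{\mathsf T}U\mathbf e_y=\mathbb E\big[\Pr(\chi_{t,c(x)}=1\mid\eta)\,p_x(\eta)\ \big|\ \eta_0=y\big].$$

By (P3), $G_{xx}\ge\sigma/2$. For $y\ne x$, paths that meet $\gamma^x$ contribute zero by (P1), and the others are not close to $c(x)$. Hence $0\le G_{xy}\le\xi$.

The vector $w_x/G_{xx}$ therefore gives property 3. By (11), the least singular value of $G$ is at least $\sigma/2-n\xi\ge\sigma/4$. The $w_x$ lie in distinct blocks, so the matrix with these rows has norm at most $W$. This gives property 2. ∎

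## V Recovery of the dynamics

Apply Proposition 8 also to the reversed chain, using colors $m+3,\dots,2m+4$. This gives features $\Phi^*_t$ of the bins $t,t-1,\dots,t-L+1$, with matrix of conditional means $V$. One color, which we write $Z^0$, is still unused.

Put $\delta=\sqrt{H/T}+\zeta$. By (11), and by (2) with a large enough constant, $W\delta\le\epsilon$ for each of the finitely many quantities $W$ below. It thus suffices to obtain errors of at most $W\delta$, and we may assume that any given $W\delta$ is small.

### V.I Second moments

Let $\Pi=N\operatorname{diag}(\pi)$, whose diagonal entries $\Pi_x$ lie in $[1/\Delta,2\Delta]$, and let $\Lambda_i=\operatorname{diag}(g_i)$. Given $X_t$, the variables $\Phi^*_t$, $Z^0_t$ and $(\Phi_t,\Phi_{t+1})$ are independent. Therefore

$$\begin{aligned}\Gamma_0&:=N\,\mathbb E\,\Phi^*_t\Phi_t^{\mathsf T}=V\Pi U^{\mathsf T},\\ \Gamma_i&:=N\,\mathbb E\,Z^0_{t,i}\Phi^*_t\Phi_t^{\mathsf T}=V\Pi\Lambda_iU^{\mathsf T}\qquad(1\le i\le M),\\ \Gamma_+&:=N\,\mathbb E\,\Phi^*_t\Phi_{t+1}^{\mathsf T}=V\Pi AU^{\mathsf T}.\end{aligned} \tag{13}$$

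We also use $\mu=N\,\mathbb E\Phi_t=U\Pi\mathbf 1$ and $\mu^*=N\,\mathbb E\Phi^*_t$. Hats denote the corresponding averages over windows contained in the second half of the recording.

**Lemma 9.** *With probability at least $1-2/n$, each matrix in (13) is estimated to within $W\delta$ in operator norm, and each block of $\mu$ and $\mu^*$ to within $W\delta$ in Euclidean norm.*

*Proof.* Let

$$\Xi_t=(\Phi^*_t,\ \Phi_t,\ \Phi_{t+1},\ Z^0_{t,1}\Phi_t,\dots,Z^0_{t,M}\Phi_t),\qquad \Gamma=N\,\mathbb E\,\Xi_t\Xi_t^{\mathsf T}.$$

By property 1 and $M\le\log n$, both $\|\Xi_t\|$ and $\|\Gamma\|$ are at most $W$. The matrices (13) are submatrices of $\Gamma$. So is each block of $\mu$ or $\mu^*$, since $\psi_t$ has a coordinate equal to $1$ and $\chi_{t,c}^2=\chi_{t,c}$. It suffices to bound $\|\hat\Gamma-\Gamma\|$.

Condition on the templates and on the whole trajectory. The mean of $\Xi_t\Xi_t^{\mathsf T}$ is a positive semidefinite function of $2L$ consecutive states. On the event of Lemma 7, the conditional mean of $\hat\Gamma$ therefore lies between $(1-W\delta)\Gamma$ and $(1+W\delta)\Gamma$.

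Next split the times into $2L$ residue classes. Within a class, the matrices $\Xi_t\Xi_t^{\mathsf T}$ are conditionally independent. After centering, their norms are at most $W$, and their variance parameter is at most

$$W\,\Big\|\sum_t\mathbb E[\Xi_t\Xi_t^{\mathsf T}\mid X]\Big\|\le WT/N .$$

The logarithm of the dimension is at most $CL\log N\le W$. By the matrix Bernstein inequality, each centered sum has norm at most $W(\sqrt{T/N}+1)$, except with probability $N^{-2}$. After adding the classes and normalizing, the error is at most $W\sqrt{N/T}\le W\delta$. ∎

### V.II The states and their firing patterns

The matrix $\Gamma_0$ has rank $n$, and its nonzero singular values exceed a known quantity $1/W$. Counting the singular values of $\hat\Gamma_0$ above half this threshold gives $n$.

Let $P$ and $Q$ hold the top $n$ left and right singular vectors of $\hat\Gamma_0$, and put $\Theta=U^{\mathsf T}Q$. Both $P^{\mathsf T}\hat\Gamma_0Q$ and $P^{\mathsf T}\Gamma_0Q=(P^{\mathsf T}V\Pi)\Theta$ have inverses of norm at most $W$. Hence $\|\Theta\|,\|\Theta^{-1}\|\le W$, and

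$$F_i:=(P^{\mathsf T}\hat\Gamma_0Q)^{-1}P^{\mathsf T}\hat\Gamma_iQ=\Theta^{-1}\Lambda_i\Theta+O(W\delta).$$

The usual next step is to diagonalize one linear combination of the $F_i$. Its eigenvalue gaps would be of order $1/n$ or less, which would cost a fixed power of $n$. We instead use the separation $s$ in all $M$ coordinates together. For $a\in[0,1]^M$, define

$$\Omega(a)=\frac1M\sum_i(F_i-a_iI)^2=\Theta^{-1}\operatorname{diag}\big(|g(y)-a|^2\big)_y\,\Theta+O(W\delta).$$

Suppose $|a-g(x)|\le s/5$. One diagonal entry is then at most $s^2/25$, and all others are at least $16s^2/25$. On the circle $|z|=s^2/4$, the unperturbed resolvent has norm at most $W$. Integrating the resolvent identity around the circle shows that the spectral projector $E(a)$ of $\Omega(a)$ for the enclosed disc satisfies

$$E(a)=\Theta^{-1}\mathbf e_x\mathbf e_x^{\mathsf T}\Theta+O(W\delta). \tag{14}$$

In particular, $E(a)$ has rank one.

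Take a grid in $[0,1]^M$ with spacing at most $s/10$ and at most $N^3C^M\le N^C$ points. Accept $a$ if $\Omega(a)$ has an eigenvalue of modulus at most $s^2/50$. By Bauer–Fike, each accepted point is within $s/5$ of some $g(x)$. By (14) and Bauer–Fike, the grid point nearest to each $g(x)$ is accepted. The accepted points thus form exactly $n$ groups, of diameter at most $2s/5$ and at mutual distance at least $3s/5$.

Choose one point $a_x$ from each group and set

$$\hat g_i(x)=\operatorname{tr}\big(E(a_x)F_i\big).$$

The matrix inside the trace differs from $g_i(x)\Theta^{-1}\mathbf e_x\mathbf e_x^{\mathsf T}\Theta$ by a matrix of norm at most $W\delta$ and rank at most two. Hence $|\hat g_i(x)-g_i(x)|\le W\delta$. Clipping to the range of $f\mapsto g$ and inverting gives $\hat f$.

### V.III The transition probabilities

Eigenvectors determine $A$ only up to conjugation by a diagonal matrix. We fix the scales one block at a time, which avoids losing a factor $\sqrt n$.

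For each $x$, choose $w$ to minimize

$$\frac1M\sum_i\big\|(\hat\Gamma_i-\hat g_i(x)\hat\Gamma_0)w\big\|^2 \tag{15}$$

among vectors supported on one block with $\hat\mu^{\mathsf T}w=1$ and $\|w\|\le W_1$. Here $W_1$ is $2\Delta$ times the norm bound in property 3. This is one convex program per block.

The vector in property 3 has $\hat\mu^{\mathsf T}w=\Pi_x+O(W\delta)\ge1/(2\Delta)$. After rescaling it is feasible, and by (13) its objective is at most $(W\delta)^2$. The minimizer $\hat w_x$ does at least as well.

Put $h=U^{\mathsf T}\hat w_x$. The least singular value of $V\Pi$ is at least $1/W$, so (13) and Lemma 9 give

$$\sum_y|g(y)-g(x)|^2\,h_y^2\le(W\delta)^2 .$$

By part 3 of Lemma 6, the restriction of $h$ to $y\ne x$ has Euclidean norm at most $W\delta$. By property 4 and Cauchy–Schwarz, its $\ell_1$ norm is also at most $W\delta$. The constraint then reads

$$1=\sum_y\Pi_yh_y+O(W\delta)=\Pi_xh_x+O(W\delta).$$

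Thus $U^{\mathsf T}\hat w_x=\mathbf e_x/\Pi_x+O(W\delta)$. The same program with transposed matrices and $\hat\mu^*$ gives $\hat w^*_x$ with $V^{\mathsf T}\hat w^*_x=\mathbf e_x/\Pi_x+O(W\delta)$. Since $\|A\|\le\sqrt\Delta$, (13) yields

$$\hat A(x,y):=\frac{\hat w_x^{*\mathsf T}\,\hat\Gamma_+\hat w_y}{\hat w_y^{*\mathsf T}\,\hat\Gamma_0\hat w_y}=\frac{A(x,y)/\Pi_y+O(W\delta)}{1/\Pi_y+O(W\delta)}=A(x,y)+O(W\delta).$$

The failure probabilities add to at most $C/n$. The algorithm consists of polynomially many averages, matrix computations and convex programs in dimension $N^C$, each needed only to inverse polynomial precision. This proves Theorem 1. ∎

## VI Lower bounds

### VI.I Counting the states: proof of Theorem 2

Let $A_0$ be the given dynamics. Replace each state $y$ by $m_y\in\{1,2\}$ copies, and move from a copy of $x$ to a copy of $y$ with probability $A_0(x,y)/m_y$. The stationary mass of $y$ is divided equally among its copies, and the new chain is $2\Delta$-local. Each visit to $y$ selects a given copy with probability at least $1/2$, so the hitting time is at most $2H_0$. We start the chain in stationarity.

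In model $\mathcal P$, every state has two copies, and all rates are independent and uniform on $[0,1]$. Model $\mathcal Q_x$ is the same, except that $x$ has one copy, with independent rates uniform on $[1/4,1/2]$. All these tunings are $4$-spread. A procedure as in the theorem forces the total variation distance between $\mathcal P$ and $\mathcal Q=n_0^{-1}\sum_x\mathcal Q_x$ to be at least $1/2$.

Reveal the trajectory of the original chain, which has the same law in every model. Given this trajectory, the data at different original states are independent. Let $\mathcal L_x$ be the likelihood ratio of $\mathcal Q_x$ to $\mathcal P$. It depends only on the data at $x$, and equals $1$ if $x$ is not visited. If $T<n_0/10$, the distance is therefore at most $1/10$. So we may assume $R:=10T/n_0\ge1$.

Consider a state visited at most $R$ times, and write $\mathrm{Po}_f$ for the Poisson law with rate vector $f$. Under $\mathcal P$, given the rates $f,f'$ of the two copies, each visit has likelihood

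$$\tfrac12(\mathrm{Po}_f+\mathrm{Po}_{f'})\ \ge\ \sqrt{\mathrm{Po}_f\,\mathrm{Po}_{f'}}\ =\ \mathrm{Po}_v\prod_ie^{-v_i(\cosh w_i-1)},$$

where $f_i=v_ie^{w_i}$ and $f'_i=v_ie^{-w_i}$. The Jacobian of this substitution is $2v_i$ for each neuron.

Restrict the integral over the rates to $v_i\in[1/4,1/2]$ and $|w_i|\le1/(2\sqrt R)$. Both rates then lie in $[0,1]$, and the Jacobian is at least $1/2$. For each neuron, the product of the exponential factors over all visits is at least $e^{-1/8}$. Under $\mathcal Q_x$ each rate has density $4$, so

$$\mathcal L_x\le(8e^{1/8}\sqrt R)^M\le(10\sqrt R)^M.$$

Under $\mathcal P$, these ratios are independent, with mean $1$ and variance at most $(10\sqrt R)^M$. At most $n_0/10$ states are visited more than $R$ times. Consequently

$$\frac12\le\frac12\,\mathbb E_{\mathcal P}\Big|\frac1{n_0}\sum_x(\mathcal L_x-1)\Big|\le\frac1{10}+\frac12\sqrt{\frac{(10\sqrt R)^M}{n_0}} .$$

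Thus $(10\sqrt R)^M\ge n_0/2$. This gives $R\ge n_0^{2/M}/400$, which is (3). ∎

### VI.II Shuffled recordings: proof of Theorem 3

Put $y=\lceil\log_2(8MT)\rceil$. A Poisson count with mean at most $1$ reaches $y$ with probability at most $1/y!\le2^{1-y}$. So with probability at least $3/4$, all counts are below $y$. On that event the unordered data form a histogram with $y^M$ cells, and there are at most $(T+1)^{y^M}\le2^{y^{M+1}}$ such histograms.

Fix the internal randomness of the procedure, so that each histogram produces one list of $n$ firing patterns. With $\epsilon=n^{-1/M}/4$, a fixed list matches the random tuning under some relabelling with probability at most

$$n!\,(2\epsilon)^{Mn}\le2^{-n}.$$

The success probability is therefore at most $1/4+2^{y^{M+1}-n}$. If it is at least $1/2$, then $y^{M+1}\ge n-2$, which gives (5).

For stationary dynamics with $A(x,y)=1/n$, the order of the count vectors is uniformly random given the histogram and the tuning. A procedure that sees only the histogram can simulate it, so the same bound applies. ∎

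## VII Smooth manifolds and separate sessions

*Proof of Corollary 4.* The eigenvalues of the covariance matrix of $h_i$ are values of the function

$$\theta\mapsto\sum_{z\in\mathbb Z^K}e^{-\|z\|^2/\lambda^2}\cos(\theta\cdot z).$$

This function is continuous and periodic, and it is strictly positive by Poisson summation. Its values thus lie in an interval $[a,b]\subset(0,\infty)$ that depends only on $K$ and $\lambda$. The eigenvalues of every principal submatrix lie in the same interval.

Any $q$ field values therefore have joint density at most $\prod_{j=1}^q(2\pi a)^{-1/2}e^{-z_j^2/2b}$. The logistic function has derivative at least $e^{-|z|}/4$, so the tuning is $B$-spread with $B=\max\{1,\,4e^{b/2}(2\pi a)^{-1/2}\}$.

The walk is $\lceil2K\kappa\rceil$-local. Effective resistances on a torus of dimension $K\ge2$ are $O(\log n)$, and raising edge weights can only lower them. The commute time identity then gives $H=O(n\log n)$ [Levin and Peres, 2017, Chapters 9 and 10]. Now apply Theorem 1. ∎

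*Proof of Corollary 5.* Apply Theorem 1 to each session, with $M=2$, $\epsilon=n^{-4}$ and $H\le\Delta^2n^2$. Except with probability $2B^2n^{-2}$, the $n$ rates of neuron $1$ differ pairwise by more than $2n^{-4}$. Sorting the states by the estimated rate of neuron $1$ then gives the same labelling in every session. A union bound over the sessions completes the proof. ∎
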